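# Derivative Estimation from Disjoint Differences: The Cost of Using Each Observation Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric difference quotients use each observation only once. They are therefore independent, yet they estimate a first derivative as precisely as local linear regression. We ask what this independence costs for the $l$th derivative, at an interior point of an equispaced design with independent, identically distributed errors. The window is split into disjoint blocks of at most $s$ points, and each block supplies one difference. Efficiency is the limiting ratio of variances against local polynomial regression of degree $l$, with the same window and a uniform kernel. We prove that the best efficiency has order $\min(1,s/l^{3/2})$. As $l\to\infty$, it is asymptotic to $4/\sqrt{\pi l}$ for minimal blocks, and it tends to one if and only if $s/l^{3/2}\to\infty$. The smallest block size with no loss has order $l^2$, and this order is attained by projecting spherical designs. We also show that, under Gaussian errors, the consecutive blocks of Wang and Lin (2015) admit no consistent estimator for any $l\ge3$, and we give blocks that restore the optimal rate.

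**Keywords:** nonparametric derivative estimation, difference sequence, relative efficiency, orthogonal polynomials, spherical design

## 1. Introduction

Derivatives of a regression function describe speed, acceleration and changes of shape. Higher derivatives also enter plug-in rules for smoothing parameters (Ruppert et al., 1995). The rules of Wang and Lin (2015), for example, require the fifth and sixth derivatives.

Besides splines and local polynomial regression (LPR; Fan and Gijbels, 1996), one can work directly with differences of the responses. Charnigo et al. (2011) and De Brabanter et al. (2013) averaged symmetric difference quotients. Wang and Lin (2015) regressed the quotients on further Taylor terms to reduce the bias. Dai et al. (2016) minimized the variance over all linear combinations of the observations, for any derivative order, without requiring independent differences. Wang et al. (2019) applied least absolute deviation regression to the quotients, and Liu and De Brabanter (2020) treated random designs.

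Wang and Lin (2015, Section 6) state three principles for building a difference sequence: cancel the Taylor terms below the target derivative, use each response once, and retain a few higher terms in the regression. The second principle makes the differences independent, so that they can be passed to standard robust or rank procedures. For the first derivative it costs nothing. For higher derivatives it raises a question that, to our knowledge, has not been studied. *How should the window be split into blocks, and how much precision does the best split lose?*

Let $e(l,s)$ be the best limiting variance efficiency with blocks of at most $s\ge l+1$ points, relative to LPR of degree $l$ on the same window. For equispaced designs and independent, identically distributed errors, we find two thresholds.

- The first is $s\asymp l^{3/2}$. We prove $e(l,s)\asymp\min(1,s/l^{3/2})$. As $l\to\infty$, we have $e(l,l+1)\sim4/\sqrt{\pi l}$, and $e(l,s)\to1$ exactly when $s/l^{3/2}\to\infty$.
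- The second is $s\asymp l^2$, the order of the smallest block size with $e(l,s)=1$. Minimal blocks are lossless only for $l=1$. The symmetric pair is the projection of two antipodal points of a sphere. Its successors for $l=2$ and $l=3$ are projections of the octahedron and the icosahedron.

The choice of blocks can even decide consistency. We show that the higher order construction of Wang and Lin (2015, Section 4.2) has diverging variance for every $l\ge3$. Their results for $l=1,2$ are not affected.

Several ingredients have earlier sources. Combining slopes from disjoint pairs goes back to Theil (1950). Kiefer and Wolfowitz (1959) showed that Chebyshev points are the best single design for a leading coefficient, and Reuter and Schwabe (2023) optimized one subsample under a density constraint. Here many blocks compete for the same points, which gives a multi-marginal transport problem (Pass, 2015). Our upper bound uses a discrete relative of a moment inequality of Baernstein et al. (2011) for equilibrium measures. Projection of spherical designs is a known source of equal-weight quadratures (Korevaar and Meyers, 1993). Appendix E uses rational functions of Chebyshev–Markov type (Borwein and Erdélyi, 1995).

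Section 2 gives the motivation and defines the estimators. Section 3 determines their efficiency, and Section 4 treats bias correction. Section 5 contains examples and Section 6 a discussion. The proofs are in Appendices A–H.

## 2. Motivation and Estimation Methodology

We first explain why consecutive blocks fail, and then describe general blocks.

### 2.1 Motivation

Throughout the paper,

$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\quad 1\le i\le n, \tag{1}$$

where the errors are independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$. The target is $m^{(l)}(x_i)$.

Put $d=\lceil l/2\rceil$. The $j$th difference $Y_{ij}^{(l)}$ of Wang and Lin (2015, Section 4.2) uses the lags

$$\pm(jd+1),\ldots,\pm(jd+d),$$

together with lag $0$ when $l$ is even. Their Taylor equations make it $l!$ times the divided difference on these $l+1$ points. For $l\ge3$, each such block contains neighbouring design points, and the coefficients at those points are very large.

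**Theorem 1 (Failure of Consecutive Blocks)** *Assume model (1) and let $l\ge3$. However many differences are used, any combination $\sum_j\lambda_jY_{ij}^{(l)}$ with nonrandom weights summing to one has variance at least $\sigma^2n^{2d-3}\ge\sigma^2n$. If the errors are Gaussian, no function of these differences is consistent for $m^{(l)}(x_i)$ both at $m=0$ and at $m(x)=x^l/l!$.*

The first statement covers the intercept of any weighted least squares fit, with or without retained terms. The second covers nonlinear fits as well.

### 2.2 Estimation Methodology

Fix $k+1\le i\le n-k$, and put $N=2k+1$ and $u_j=j/k$ for $|j|\le k$. Let $\Pi_r$ denote the polynomials of degree at most $r$.

A *scheme* is a family of disjoint subsets $B$ of $\{u_{-k},\ldots,u_k\}$, called blocks. Some points may be left unused. We consider estimators $\sum_B\sum_{u_j\in B}a_jY_{i+j}$ such that

$$\sum_{u_j\in B}a_jq(u_j)=0\quad\text{for every block }B\text{ and every }q\in\Pi_{l-1}, \tag{2}$$

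$$\sum_ja_ju_j^l=l!\,(n/k)^l. \tag{3}$$

Thus the blocks supply independent differences, each free of the lower Taylor terms, and their sum is unbiased when $m\in\Pi_l$.

For a finite multiset $B$ of real numbers, define its *information*

$$I(B)=\min\Big\{\sum_{u\in B}p(u)^2:\ p\text{ monic of degree }l\Big\},$$

and let $p_B$ be a minimizer. By (2), the left side of (3) equals $\sum_B\sum_{u_j\in B}a_jp_B(u_j)$. The Cauchy–Schwarz inequality shows that the smallest variance for the scheme is

$$\frac{\sigma^2(l!)^2(n/k)^{2l}}{\sum_BI(B)}. \tag{4}$$

Since $p_B$ is orthogonal to $\Pi_{l-1}$ on $B$, this variance is attained by

$$\hat m^{(l)}(x_i)=l!\Big(\frac nk\Big)^l\,\frac{\sum_B\sum_{u_j\in B}p_B(u_j)Y_{i+j}}{\sum_BI(B)}.$$

For $l=1$ and the blocks $\{-u_j,u_j\}$, this is the empirical derivative of Charnigo et al. (2011). When the whole window is one block, it is LPR of degree $l$ with the uniform kernel. For $s\ge l+1$ we therefore define

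$$e(l,s)=\lim_{k\to\infty}\ \max\frac{\sum_BI(B)}{I(\{u_{-k},\ldots,u_k\})}, \tag{5}$$

where the maximum is over schemes with blocks of at most $s$ points.

## 3. Properties of the Best Scheme

We first write (5) as an optimization over measures. We then study its order, its sharp constant and the lossless case.

### 3.1 Asymptotic Results

Let $\nu$ be the uniform probability on $[-1,1]$, and let $P=P_l$ be the monic Legendre polynomial. Write

$$A_l=\binom{2l}{l},\qquad H_l=\int P^2d\nu=\frac{4^l}{(2l+1)A_l^2}=\prod_{j=1}^l\frac{j^2}{4j^2-1}.$$

Let $\mathcal X_s$ be the disjoint union of the cubes $[-1,1]^t$, $1\le t\le s$. We regard its elements as multisets. The *intensity* $\rho$ of a finite measure $\Lambda$ on $\mathcal X_s$ is defined by

$$\int f\,d\rho=\int\sum_{u\in B}f(u)\,d\Lambda(B).$$

We call $\Lambda$ *admissible* if $\rho\le\nu$.

**Proposition 2** *The limit (5) exists, and*

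$$e(l,s)=\frac1{H_l}\max_{\Lambda\text{ admissible}}\int I\,d\Lambda.$$

*Every admissible $\Lambda$ is the weak limit of $N^{-1}\sum_B\delta_B$ along a sequence of schemes with blocks of at most $s$ points.*

The next three theorems bound this maximum.

**Theorem 3 (Upper Bound)** *For all $l\ge2$ and $s\ge l+1$,*

$$e(l,s)\le\frac{4s}{l}\,\frac{A_l}{4^l}\le\frac4{\sqrt\pi}\,\frac s{l^{3/2}}.$$

**Theorem 4 (Constructions)**

*(a) For integers $l\ge2$ and $r\ge1$, with $\tau=r/\sqrt l$,*

$$e\big(l,r(l+1)\big)\ge\frac4{\sqrt\pi}\,\tau\,\big(1-11\tau^{1/4}\big).$$

*(b) For all $l\ge1$ and $s\ge l+1$, interleaved blocks of $s$ equally spaced points give*

$$e(l,s)\ge\prod_{j=1}^l\Big(1-\frac{j^2}{s^2}\Big)\ge1-\frac{l^3}{s^2}.$$

**Theorem 5 (Unavoidable Loss)** *There is an absolute constant $c>0$ such that, whenever $l+1\le s\le cl^2$,*

$$e(l,s)\le1-c\min\big(1,\,l^6/s^4\big).$$

Together they locate the first threshold.

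**Corollary 6** *Let $s\ge l+1$.*

*(a) Uniformly in $l$ and $s$, we have $e(l,s)\asymp\min(1,s/l^{3/2})$.*

*(b) Suppose that $l\to\infty$ and $s/l^{3/2}\to0$, and that either $l+1$ divides $s$ or $s/l\to\infty$. Then*

$$e(l,s)\sim\frac4{\sqrt\pi}\,\frac{s}{l^{3/2}}.$$

*In particular, $e(l,l+1)\sim4/\sqrt{\pi l}$.*

*(c) As $l\to\infty$, we have $e(l,s)\to1$ if and only if $s/l^{3/2}\to\infty$.*

The exponent $3/2$ comes from the ends of the window. An informative block must have about $\sqrt l$ points within distance of order $1/l$ from the ends, as Chebyshev points do. That region contains about $N/l$ design points, so it can supply only about $N/l^{3/2}$ such blocks.

The construction in Theorem 4(a) uses this supply fully by mixing dilated Chebyshev-like blocks. For minimal blocks, interleaving has efficiency $(2l+1)!/(l+1)^{2l+1}$, which is exponentially small. The best scheme loses only a factor of order $\sqrt l$.

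Sharing the centre point does not remove the loss. Suppose that every difference may also involve $Y_i$, as in the even order construction of Wang and Lin. The coefficients on each block still annihilate $u\Pi_{l-2}$. We may then repeat the derivation of (4) with $u\,p(u)$, where $p$ is monic of degree $l-1$. For $l\ge2$, this bounds the efficiency by $e(l-1,s)H_{l-1}/H_l\le4e(l-1,s)$.

### 3.2 The Choice of $s$ for No Loss

A *spherical $t$-design* is a finite subset of $S^2$ on which every polynomial of degree at most $t$ has the same average as on the sphere. An antipodal pair, the octahedron and the icosahedron are designs with $t=1,3,5$, respectively (Delsarte et al., 1977). Bondarenko et al. (2013) proved that, for an absolute constant $C$, a $t$-design with at most $Ct^2$ points exists for every $t\ge1$.

**Theorem 7 (Lossless Schemes)** *If there is a spherical $(2l-1)$-design with $s$ points, then $e(l,s)=1$. The least $s$ with $e(l,s)=1$, denoted by $s_*(l)$, satisfies*

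$$\frac{l^2+l+2}{2}\le s_*(l)\le 4Cl^2.$$

*In particular, $e(l,l+1)=1$ only for $l=1$. Moreover, $s_*(1)=2$ and $s_*(2)=6$. If every block must satisfy $B=-B$, the least lossless size for $l=3$ is $12$.*

## 4. Bias Correction

We now add the third principle. Let $p\ge l$, and require unbiasedness for all $m\in\Pi_p$ while keeping (2).

**Theorem 8** *Assume model (1). Fix $p\ge l\ge1$, let $m$ have $p+1$ continuous derivatives on $[0,1]$, and let $k\to\infty$ with $k+1\le i\le n-k$.*

*(a) There is an estimator, built from disjoint interleaved blocks of $l+1$ points, with*

$$Var[\hat m^{(l)}(x_i)]=O\Big(\frac{n^{2l}}{k^{2l+1}}\Big),\qquad Bias[\hat m^{(l)}(x_i)]=O\Big(\big(k/n\big)^{p+1-l}\Big).$$

*For $k\asymp n^{(2p+2)/(2p+3)}$, its mean square error is $O(n^{-2(p+1-l)/(2p+3)})$.*

*(b) Suppose there is a spherical $(p+l-1)$-design with $s$ points. Then blocks of at most $s$ points give an estimator that satisfies (2) and the bounds in (a), and is unbiased on $\Pi_p$. Its variance is asymptotically equal to that of LPR of degree $p$, with the uniform kernel and the same window.*

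The rate in (a) is the optimal pointwise rate (Stone, 1980). So the three principles are compatible with rate optimality at every derivative order, once the blocks are chosen properly.

## 5. Examples

The following efficiencies are computed limits as $k\to\infty$. No simulation is involved.

| $l$ | Blocks | Size | Efficiency |
|---|---|---|---|
| 1 | symmetric pairs | 2 | $1$ |
| 2 | interleaved | 3 | $40/81$ |
| 2 | projected octahedron | 6 | $1$ |
| 3 | consecutive | 4 | $0$ |
| 3 | interleaved | 4 | $315/1024$ |
| 3 | shifted pairs, defined below | 4 | $0.6698\ldots$ |
| 3 | projected icosahedron | 12 | $1$ |

Table 1: Efficiency relative to LPR of degree $l$.

The octahedral blocks approximate $\{\pm v_1,\pm v_2,\pm v_3\}$, where $v$ is uniformly distributed on $S^2$. The zero for consecutive blocks follows from (4), since a block $\{\pm a,\pm b\}$ has, for $l=3$,

$$I=\frac{2a^2b^2(a^2-b^2)^2}{a^2+b^2}.$$

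This is $O(k^{-2})$ when $a-b=1/k$.

The shifted pairs are a simple replacement. Put $g=\lfloor2k/5\rfloor$, and use the lags $\{\pm j,\pm(j+g)\}$ for $k-2g<j\le k-g$. In the limit $a-b=2/5$ and $1/5\le b\le3/5$. With $v=(a+b)/(a-b)$ and $H_3=4/175$, the efficiency is

$$\frac{175}{64}\Big(\frac25\Big)^7\int_2^4\frac{v^2(v^2-1)^2}{v^2+1}\,dv=\frac{14}{3125}\Big(\frac{752}5-4\arctan\frac29\Big)=0.6698\ldots$$

These blocks are symmetric. Hence the error of each difference is symmetrically distributed, whatever the law of $\epsilon_i$, just as for the first order quotients.

## 6. Discussion

Using each observation once is free with minimal blocks only for the first derivative. For higher derivatives, a suitable choice of blocks keeps the optimal rate. Blocks of size much larger than $l^{3/2}$ keep almost all of the precision, and blocks of size a sufficiently large multiple of $l^2$ keep all of it.

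Our efficiency compares variances of linear estimators on a common window, with $k\to\infty$ taken before $l\to\infty$. We do not claim the same constants after each method has optimized its own bandwidth. The error term in Theorem 4(a) is informative only for very large $l$. For a bias-corrected benchmark, Theorem 8 gives sufficient block sizes only.

Several questions remain open. We do not know the exact value of $e(l,l+1)$ for any fixed $l\ge2$, or whether asymmetric blocks of fewer than $12$ points can be lossless for $l=3$. Between the two thresholds, our bounds place $1-e(l,s)$ between constant multiples of $l^6/s^4$ and $l^3/s^2$.

## Appendix A. Proof of Theorem 1

Let $\omega_j$ be the monic polynomial whose zeros are the $l+1$ lags of the $j$th difference. The coefficient at lag $t$ is $l!\,n^l/\omega_j'(t)$.

The lag $jd+1$ lies at distances $1,\ldots,d-1$ from the other lags in its cluster. It lies at distance at most $n$ from each of the remaining $l+1-d$ lags. Thus

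$$|\omega_j'(jd+1)|\le(d-1)!\,n^{l+1-d}.$$

Write the noise in $Y_{ij}^{(l)}$ as $b_j\epsilon_i+\xi_j$, where $b_j=0$ for odd $l$. The $\xi_j$ are independent of each other and of $\epsilon_i$. Their variances satisfy $v_j\ge\sigma^2n^{2d-2}$. There are at most $n$ differences, so

$$\sum_jv_j^{-1}\le\sigma^{-2}n^{3-2d}.$$

If $\sum_j\lambda_j=1$, the variance of the combination is at least $\sum_j\lambda_j^2v_j\ge(\sum_jv_j^{-1})^{-1}$. This proves the first statement.

Replacing $m=0$ by $m(x)=x^l/l!$ adds one to every difference. Under Gaussian errors, the two joint laws of $\epsilon_i$ and the differences have Kullback–Leibler divergence $\frac12\sum_jv_j^{-1}\to0$. Their total variation distance therefore tends to zero, while the two targets are $0$ and $1$. ∎

## Appendix B. Proof of Proposition 2

Moving each zero of a monic polynomial to the nearest point of $[-1,1]$ cannot increase its modulus on $[-1,1]$. So the minimum defining $I$ may be taken over a fixed compact family, and $I$ is continuous on $\mathcal X_s$. By the same compactness, the denominator of (5) is $NH_l(1+o(1))$.

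Admissible measures have mass at most one and form a weakly compact set. Hence the maximum is attained. For any sequence of schemes, disjointness implies that every weak limit point of $N^{-1}\sum_B\delta_B$ is admissible. This bounds the upper limit in (5).

Conversely, let $\Lambda$ be admissible, and divide $[-1,1]$ into $M$ equal cells. For each product $Q$ of at most $s$ cells, request $\lfloor(1-1/M)N\Lambda(Q)\rfloor$ blocks with coordinates in the corresponding cells.

Each cell receives at most $(1-1/M)N/M$ requests and contains $N/M+O(1)$ grid points. For large $k$, all requests can therefore be filled with distinct points. Letting $M\to\infty$ slowly with $k$ gives weak convergence to $\Lambda$, and hence the matching lower limit. ∎

## Appendix C. Proof of Theorem 3

It suffices to show that every real multiset $B$ with $t$ elements satisfies

$$I(B)\le\frac{4t}{lA_l}\sum_{u\in B}u^{2l}. \tag{6}$$

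Indeed, integrating (6) against an admissible $\Lambda$ gives

$$e(l,s)\le\frac{4s}{lA_l(2l+1)H_l}=\frac{4s}l\,\frac{A_l}{4^l},$$

and $A_l\le4^l/\sqrt{\pi l}$.

If $B$ has at most $l$ distinct elements, then $I(B)=0$. Otherwise, take the orthonormal polynomials of degrees $0,\ldots,l$ for counting measure on $B$. Let $J$ be the matrix of multiplication by $u$, compressed to their span. It is tridiagonal with positive off-diagonal entries $\alpha_1,\ldots,\alpha_l$, and the three-term recurrence gives

$$I(B)=t(\alpha_1\cdots\alpha_l)^2.$$

Compression of a symmetric matrix cannot increase the trace of its $2l$th power, by Jensen's inequality. Hence $\operatorname{tr}J^{2l}\le\sum_Bu^{2l}$.

Let $D=\operatorname{diag}((-1)^r)$ and $J_0=(J-DJD)/2$. This is $J$ with its diagonal removed. The triangle inequality for the Schatten norm gives $\operatorname{tr}J_0^{2l}\le\operatorname{tr}J^{2l}$.

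Now form a weighted cycle on $\mathbb Z/2l\mathbb Z$. Give the edges $\{r-1,r\}$ and $\{-r+1,-r\}$ weight $\alpha_r$ for $1<r<l$, and weight $\alpha_r/\sqrt2$ for $r=1$ and $r=l$. Its adjacency matrix $G$ commutes with the reflection $r\mapsto-r$.

On even vectors, $G$ acts as $J_0$. On odd vectors, it acts as $J_0$ with the first and last rows and columns deleted. Thus

$$\operatorname{tr}G^{2l}\le2\operatorname{tr}J_0^{2l}\le2\sum_{u\in B}u^{2l}.$$

The trace of $G^{2l}$ is the total weight of the closed walks of length $2l$. Keep only the $2lA_l$ walks that take $l$ steps in each direction. This family is invariant under rotation, so it uses all edges equally often.

The geometric mean of the weights of these walks is therefore the product of all $2l$ edge weights, which is $(\alpha_1\cdots\alpha_l)^2/4$. The arithmetic–geometric mean inequality gives

$$\operatorname{tr}G^{2l}\ge2lA_l(\alpha_1\cdots\alpha_l)^2/4.$$

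This proves (6). ∎

## Appendix D. Proof of Theorem 4

**Part (a).** Put $\gamma=\tau^{1/4}$. We may assume $\gamma\le1/11$. Set

$$\delta=\frac\gamma l,\qquad\eta=\frac1{\gamma\sqrt l}=\frac{\gamma^3}r,\qquad b=\frac{1-\gamma}{1+\gamma}.$$

*Step 1: one block.* Let $T_j$ be the Chebyshev polynomials, and put $\omega=2^{-l}(T_{l+1}-bT_{l-1})$. This is monic of degree $l+1$.

Write $\gamma\cos\theta+\mathrm i\sin\theta=w(\theta)e^{\mathrm i\phi(\theta)}$ with $w>0$. The angle $\phi$ increases from $0$ to $\pi$ on $[0,\pi]$, and

$$\omega(\cos\theta)=\frac{2^{1-l}}{1+\gamma}\,w(\theta)\cos\big(l\theta+\phi(\theta)\big).$$

So $\omega$ has $l+1$ zeros $y_h=\cos\theta_h$ in $(-1,1)$. Since $\phi$ is increasing with total increase $\pi$, every interval $E\subset[0,\pi]$ satisfies

$$\#\{h:\theta_h\in E\}\le l|E|/\pi+2. \tag{7}$$

Differentiating at a zero and using $\phi'\ge0$ gives

$$\omega'(y_h)^2\ge\frac{4^{1-l}l^2}{(1+\gamma)^2}\,(1+\gamma^2\cot^2\theta_h).$$

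Let $B_0$ contain $y_h$ with multiplicity

$$n_h=\Big\lceil\frac{r}{1+\gamma^2\cot^2\theta_h}\Big\rceil\le r.$$

Then $B_0$ has at most $r(l+1)$ elements. Since $1+\gamma^2\cot^2\theta\ge\max(1,\gamma^2/\sin^2\theta)$, we also have

$$n_h\le1+(r/\gamma)\sin\theta_h. \tag{8}$$

Every monic $p$ of degree $l$ satisfies $\sum_hp(y_h)/\omega'(y_h)=1$. By Cauchy–Schwarz,

$$I(B_0)\ge\Big(\sum_h\frac1{n_h\omega'(y_h)^2}\Big)^{-1}\ge\frac{4^{1-l}\,r\,l^2}{(l+1)(1+\gamma)^2}. \tag{9}$$

*Step 2: mixing.* Let $U$ and $S$ be independent and uniform on $[0,1]$ and $[-\delta,\delta]$, respectively. Put $R=(1-\delta)\sqrt{1-U^2}$. The block $RB_0+S$ lies in $[-1,1]$. Let $\Lambda_0$ be its law restricted to the event $U\le\eta$, without renormalization. On this event $R\ge1/2$.

For fixed $u$, let $E_R$ be the interval $\{\theta\in[0,\pi]:|R\cos\theta-u|\le\delta\}$. The intensity of $\Lambda_0$ has Lebesgue density

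$$f(u)=\frac1{2\delta}\,\mathbb E\Big[1_{\{U\le\eta\}}\sum_hn_h1_{\{\theta_h\in E_R\}}\Big].$$

If $\Theta$ is uniform on $[0,\pi]$ and independent of $U$, then $\sqrt{1-U^2}\cos\Theta$ is distributed as a coordinate of a uniform point on $S^2$. By Archimedes' theorem it is uniform on $[-1,1]$. Therefore

$$\mathbb E|E_R|/\pi\le\delta/(1-\delta).$$

Next, apply (7) to the level sets of $1_{E_R}(\theta)\sin\theta$, which are intervals. On the event $U\le\eta$, this gives

$$\sum_{\theta_h\in E_R}\sin\theta_h\le\frac l\pi\,\frac{2\delta}R+2\le3.$$

Combining these bounds with (7) and (8), we get

$$f(u)\le\frac1{2\delta}\Big(\frac{l\delta}{1-\delta}+2\eta+\frac{3r\eta}\gamma\Big)\le\frac l2\Big(\frac1{1-\delta}+2\gamma^2+3\gamma\Big)\le\frac l2(1+5\gamma).$$

Hence $\Lambda=\Lambda_0/\{l(1+5\gamma)\}$ is admissible.

*Step 3: the information.* We have $I(RB_0+S)=R^{2l}I(B_0)$ and $(1-\delta)^{2l}\ge1-2\gamma$. Also

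$$W:=\int_0^1(1-v^2)^l\,dv=A_lH_l\ge\frac1{2\sqrt l},\qquad\int_\eta^1(1-v^2)^l\,dv\le\frac1{2\eta(l+1)}\le\gamma W.$$

Thus (9) and Proposition 2 give

$$e(l,r(l+1))\ge4r\,\frac{A_l}{4^l}\,\frac l{l+1}\,\frac{(1-2\gamma)(1-\gamma)}{(1+\gamma)^2(1+5\gamma)}\ge\frac{4\tau}{\sqrt\pi}\Big(1-\frac2l\Big)(1-10\gamma).$$

Here we used Wallis' bound $A_l/4^l\ge\{\pi(l+1/2)\}^{-1/2}$. Finally, $2/l\le2\gamma^8\le\gamma$.

**Part (b).** Let $U$ be uniform on $[0,1]$ and take

$$B=\{-1+2(h+U)/s:\ 0\le h<s\}.$$

Its law divided by $s$ has intensity $\nu$.

The discrete Chebyshev polynomials on $\{0,\ldots,s-1\}$ have squared off-diagonal recurrence coefficients $j^2(s^2-j^2)/\{4(4j^2-1)\}$ (Gautschi, 2004). Rescaling by $2/s$ gives

$$I(B)=sH_l\prod_{j=1}^l(1-j^2/s^2).$$

The last inequality in (b) follows from $\sum_{j\le l}j^2\le l^3$. ∎

## Appendix E. Proof of Theorem 5

Put $L=l+1/2$, and let $z_1>\cdots>z_l$ be the zeros of $P$. We use two classical inequalities, due to Bruns and Bernstein (Szegő, 1975, Theorems 6.21.2 and 7.3.3). In our normalization they read

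$$z_j>\cos\frac{j\pi}L,\qquad P(u)^2\le\frac{2(2l+1)}{\pi l}\,\frac{H_l}{\sqrt{1-u^2}}. \tag{10}$$

Define

$$\kappa=\Big\lfloor\min\Big(\frac{L^2}{5376\,s},\sqrt{\frac L{5\pi}}\Big)\Big\rfloor,\qquad\phi=\frac{\kappa\pi}L,\qquad\gamma=\kappa\phi,\qquad a=\cos3\phi.$$

If $l+1\le s\le cl^2$ with $c$ small, then $1\le\kappa\le l/2$, $\phi\le\gamma\le1/5$ and $a\ge1/2$. Moreover, $\gamma$ is at least an absolute constant times $\min(1,l^3/s^2)$. It is therefore enough to prove

$$e(l,s)\le1-\gamma^2/160.$$

The idea is that most blocks have fewer points near $1$ than $P$ has zeros there. The spare zeros can be moved so as to reduce $\sum_BP^2$.

*Step 1: a rational multiplier.* For $\kappa<j\le2\kappa$, put $\zeta_j=\sqrt{z_j-a}$. By (10),

$$\phi^2\le\cos2\phi-\cos3\phi\le\zeta_j^2\le1-a\le9\phi^2/2.$$

Hence $\phi\le\zeta_j\le3\phi$. For $u<a$, write $y=\sqrt{a-u}$ and define

$$R_0(u)=\sin^2\Big(\sum_j\arctan\frac{\zeta_j}y\Big)=\frac{\big[\operatorname{Im}\prod_j(y+\mathrm i\zeta_j)\big]^2}{\prod_j(z_j-u)},$$

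where $j$ runs over $\kappa<j\le2\kappa$. The numerator is a polynomial of degree $\kappa-1$ in $u$. So $R_0$ extends to a rational function that vanishes at infinity, and $0\le R_0\le1$ on $[-1,a]$.

For $u\in[-1,0]$ we have $1/\sqrt2\le y\le\sqrt2$. The sum of arctangents then lies between $\gamma/(2\sqrt2)$ and $3\sqrt2\gamma<\pi/2$. Consequently $R_0\ge\gamma^2/20$ on $[-1,0]$.

*Step 2: good blocks.* Let $v_1\ge\cdots\ge v_t$ be the points of $B$ in $(a,1]$. Call $B$ *good* if $t\le\kappa$ and $v_j<z_j$ for all $j\le t$. For such a block put

$$R(u)=R_0(u)\prod_{j\le t}\frac{v_j-u}{z_j-u}.$$

The factors in the denominator of $R$ correspond to distinct zeros of $P$. Thus $q=PR$ belongs to $\Pi_{l-1}$, and $q$ vanishes at $v_1,\ldots,v_t$.

On $[-1,a]$ we have $0\le R\le1$. On $[-1,0]$, each factor $(v_j-u)/(z_j-u)$ is at least $1-2(1-a)\ge1-9\phi^2$. Their product is at least $1-9\kappa\phi^2\ge1/2$, so $R\ge\gamma^2/40$ there.

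Using the monic polynomial $P-q$ and the inequality $(1-R)^2\le1-R$, we obtain

$$I(B)\le\sum_{u\in B}P(u)^2-\frac{\gamma^2}{40}\sum_{u\in B\cap[-1,0]}P(u)^2. \tag{11}$$

*Step 3: bad blocks.* Let $\Lambda$ be admissible. A bad block either has more than $\kappa$ points in $(a,1]$, or has at least $j$ points in $[z_j,1]$ for some $j\le\kappa$. In the second case, it has at least $2^h$ points in $[z_{2^{h+1}},1]$ for some integer $h\ge0$ with $2^h\le\kappa$.

By (10), $\nu([z_j,1])\le j^2\pi^2/(4L^2)$. Markov's inequality now gives

$$\Lambda(\text{bad})\le\frac{9\phi^2}{4\kappa}+\sum_{2^h\le\kappa}\frac{2^h\pi^2}{L^2}\le\frac{42\kappa}{L^2}.$$

The intensity $\rho'$ of the bad blocks therefore has mass at most $42\kappa s/L^2\le1/128$. It also satisfies $\rho'\le\nu$. On $(-1,0]$, inequality (10) gives $P(u)^2\le2H_l/\sqrt{1+u}$, and this bound is decreasing in $u$. Hence

$$\int_{[-1,0]}P^2d\rho'\le H_l\int_0^{1/64}v^{-1/2}dv=H_l/4.$$

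Use (11) for good blocks and $I(B)\le\sum_BP^2$ for bad ones. With $\rho$ the intensity of $\Lambda$,

$$\begin{aligned}
H_l-\int I\,d\Lambda&\ge\int P^2d(\nu-\rho)+\frac{\gamma^2}{40}\int_{[-1,0]}P^2d(\rho-\rho')\\
&\ge\frac{\gamma^2}{40}\int_{[-1,0]}P^2d(\nu-\rho')\ \ge\ \frac{\gamma^2}{160}H_l.\qquad∎
\end{aligned}$$

## Appendix F. Proof of Corollary 6

The function $e(l,s)$ is nondecreasing in $s$ and is at most one. Theorem 3 gives the upper bound in (a); the case $l=1$ is trivial.

For the lower bound, let $\tau_0=22^{-4}$. If $l\ge\tau_0^{-2}$, apply Theorem 4(a) with

$$r=\min\big(\lfloor s/(l+1)\rfloor,\lfloor\tau_0\sqrt l\rfloor\big)\ge1.$$

This gives $e(l,s)\ge2r/\sqrt{\pi l}$, which has the required order. For the finitely many smaller $l$, Theorem 4(b) gives $e(l,l+1)>0$.

Part (b) follows from Theorems 3 and 4(a) with $r=\lfloor s/(l+1)\rfloor$.

In (c), sufficiency follows from Theorem 4(b). If $s/l^{3/2}$ is bounded along a subsequence, Theorem 5 keeps $e(l,s)$ bounded away from one along that subsequence. ∎

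## Appendix G. Proof of Theorem 7

*Sufficiency.* Let $\xi_1,\ldots,\xi_s$ be a spherical $t$-design, and let $v$ be uniform on $S^2$. Put

$$B=\{\langle\xi_h,v\rangle:\ 1\le h\le s\}.$$

Each coordinate of $B$ has law $\nu$, so the law of $B$ divided by $s$ is a measure $\Lambda$ with intensity $\nu$. The design property gives

$$\sum_{u\in B}f(u)=s\int f\,d\nu\qquad\text{for all }f\in\Pi_t. \tag{12}$$

For $t=2l-1$, this makes $P$ orthogonal to $\Pi_{l-1}$ on every block. Hence $I(B)=\sum_BP^2$ and $\int I\,d\Lambda=H_l$. The theorem of Bondarenko et al. (2013) now gives the upper bound on $s_*(l)$.

*Necessity.* Suppose that $\Lambda$ is admissible and $\int I\,d\Lambda=H_l$. Then equality holds throughout

$$\int I\,d\Lambda\le\int P^2d\rho\le\int P^2d\nu.$$

So $\rho=\nu$, and $P$ is a minimizer on almost every block. By continuity, every $B$ in the support of $\Lambda$ satisfies

$$\sum_{u\in B}P(u)q(u)=0\qquad\text{for all }q\in\Pi_{l-1}. \tag{13}$$

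Almost every block avoids the zeros $z_1>\cdots>z_l$ of $P$. Taking $q=P/(u-z_1)$ in (13) shows that almost every block has a point above $z_1$. Thus $\Lambda(\mathcal X_s)\le(1-z_1)/2$. Since $1=\rho([-1,1])\le s\Lambda(\mathcal X_s)$, we get $s\ge2/(1-z_1)$.

Put $\lambda=l(l+1)$. The identities $P'(1)/P(1)=\lambda/2$ and $P''(1)/P(1)=\lambda(\lambda-2)/8$ give

$$\frac1{1-z_1}\ge\frac{\sum_j(1-z_j)^{-2}}{\sum_j(1-z_j)^{-1}}=\frac{\lambda(\lambda+2)/8}{\lambda/2}=\frac{\lambda+2}4.$$

Hence $s\ge(l^2+l+2)/2$, which exceeds $l+1$ when $l\ge2$. The antipodal pair gives $s_*(1)=2$.

*The case $l=2$.* Since $\rho=\nu$ and the support of $\Lambda$ is compact, some block in the support contains $1$. Here $P=u^2-1/3$. Taking $q=u-1/\sqrt3$ in (13) shows that this block also has a point below $-1/\sqrt3$.

Let $f=(1+u)P$, so that $\sum_Bf=0$ by (13). We have $f(1)=4/3$, $f\ge0$ on $[-1,-1/\sqrt3]$, and $f\ge-13/36$ on $[-1,1]$. Three further points cannot cancel $4/3$, so the block has at least six points. The octahedron attains six.

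*Symmetric blocks for $l=3$.* A weak limit point of lossless symmetric schemes is supported on symmetric multisets. As above, one block in its support contains $\pm1$.

Taking $q=u$ in (13) gives $\sum_Bu^2(u^2-3/5)=0$. The points $\pm1$ contribute $4/5$, and every other point contributes at least $-9/100$. At least nine further nonzero points are needed, and by symmetry at least ten. So the block has at least twelve points.

The icosahedron attains twelve, and its projections are symmetric. Applying the construction of Appendix B to their positive halves and then reflecting gives symmetric schemes. ∎

## Appendix H. Proof of Theorem 8

Suppose that an estimator $\sum_ja_jY_{i+j}$ is unbiased on $\Pi_p$ and has variance $O(n^{2l}/k^{2l+1})$. Cauchy–Schwarz gives $\sum_j|a_j|=O((n/k)^l)$. Taylor's theorem then bounds the bias by $O((k/n)^{p+1-l})$, and the stated mean square error follows. It remains to establish unbiasedness and the variance in each part.

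**Part (a).** Put $K=\lfloor N/(l+1)\rfloor$. For $-k\le t<-k+K$, define

$$D_t=\Big(\frac nK\Big)^l\sum_{h=0}^l(-1)^{l-h}\binom lhY_{i+t+hK}.$$

These $K$ differences use disjoint blocks, and each has variance $\sigma^2A_l(n/K)^{2l}$. For $m\in\Pi_p$,

$$E[D_t]=\sum_{r=0}^{p-l}(k/n)^rm^{(l+r)}(x_i)\,g_r(t/k),$$

where, with $w=K/k$,

$$g_r(u)=\frac{w^{-l}}{(l+r)!}\sum_{h=0}^l(-1)^{l-h}\binom lh(u+hw)^{l+r}.$$

The polynomial $g_r$ has degree $r$ and leading coefficient $1/r!$. In particular, $g_0=1$.

Regress $D_t$ on $g_0,\ldots,g_{p-l}$ and take the intercept. This estimator is unbiased on $\Pi_p$. As $k\to\infty$, we have $w\to2/(l+1)$, and the points $t/k$ become uniformly distributed on an interval of that length. The Gram matrix divided by $K$ therefore has a positive definite limit. The variance of the intercept is $O(K^{-1}(n/K)^{2l})$, as required.

**Part (b).** Take the measure $\Lambda$ of Appendix G with $t=p+l-1$, and take schemes converging to it by Proposition 2. Fit $\sum_{r=l}^p\beta_rP_r(u)$ by least squares, with common coefficients $\beta_r$ and a separate nuisance polynomial from $\Pi_{l-1}$ on each block. Estimate the derivative by

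$$(n/k)^l\sum_{r=l}^p\hat\beta_rP_r^{(l)}(0).$$

This estimator depends on each block only through its residuals after projection on $\Pi_{l-1}$, so it satisfies (2).

Let $M(B)$ be the Gram matrix of the corresponding residuals of $P_l,\ldots,P_p$ on $B$. Whenever $\sum_BM(B)$ is invertible, the estimator is unbiased on $\Pi_p$, and $\hat\beta$ has covariance $\sigma^2\{\sum_BM(B)\}^{-1}$.

On each block in the support of $\Lambda$, identity (12) has two consequences. First, the Gram matrix of $\Pi_{l-1}$ is nonsingular, so the bounded function $M$ is continuous at that block. Second, $P_l,\ldots,P_p$ equal their own residuals. Weak convergence therefore gives

$$\frac1N\sum_BM(B)\to\int M\,d\Lambda=\operatorname{diag}(H_l,\ldots,H_p).$$

Taking the whole window as one block gives LPR of degree $p$, and the same limit. The two variances are therefore asymptotically equal, and both are $O(n^{2l}/k^{2l+1})$. ∎
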